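\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ddet}{\Delta_{\mathrm{det}}}
\newcommand{\Dran}{\Delta_{\mathrm{rand}}}
\allowdisplaybreaks

\begin{document}

\title{How Good Is Equidistant Sampling for a Preemptive Server With General Service Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted system in which a sampler, limited to an average rate $f$, updates a monitor through a preemptive server with i.i.d.\ service times and instantaneous feedback. For geometric service, Banerjee and Ulukus showed that the average age is minimized by equidistant sampling, randomized between the integer periods adjacent to $1/f$. We allow an arbitrary service time distribution. When the service time can exceed $\lfloor 1/f\rfloor$, we show that their policy is optimal if and only if its periods are optimal restart cutoffs of the distribution. When the service time is at most $K$, the policy is optimal as soon as $\lfloor 1/f\rfloor\geq 2(K-1)$. We then choose the periods according to the distribution. For every distribution and every $f$, a randomization between two periods is within a factor $2.692\ldots$ of the best causal policy, and a single period is within a factor $1/(1-\ln 2)=3.258\ldots$. Neither constant can be improved.
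\end{abstract}

\section{Introduction}
We consider a sampler that keeps a monitor informed about a source, with freshness measured by the \emph{age of information} \cite{survey}. Each sample enters a server at once and displaces any packet still in service. Samples are expensive, so at most $f$ of them may be taken per slot on average. The sampler sees every delivery and may adapt to what it sees.

Banerjee and Ulukus \cite{source} solved this problem for geometric service times, which model retransmission over an erasure channel. Their main result \cite[Thm.~9]{source} is that an optimal sampler ignores the feedback. It picks one of the integer periods adjacent to $1/f$ at random and then samples equidistantly. We keep their name $\pi_R$ for this policy. They left general service times as an open problem, and that problem is our subject. Their later works \cite{instant,delayed} go in another direction, adding a transmission constraint and feedback delay.

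General service times have been studied in several related settings. Without preemption, a threshold policy solves the rate-constrained problem \cite{suncyr}. With preemption and no rate constraint, \cite{arafa} optimizes over policies with a fixed cutoff, \cite{champati} shows that a fixed threshold minimizes the peak age, and \cite{when} gives one sufficient condition and a different necessary condition for the optimality of sampling in every slot. For exponential service, periodic arrivals are the best renewal arrivals \cite{talak}. The closest works are those of Li, \.Ince and Uysal \cite{li1,li2}, who allow general service times and action costs in continuous time. They derive optimality equations, obtain threshold policies for exponential service, and treat other distributions numerically. To our knowledge, no earlier work characterizes the optimality of equidistant sampling under a rate constraint for a preemptive server with memory, or finds its worst-case loss.

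Our first result, Theorem~\ref{th:exact}, extends the theorem of \cite{source}. Let $\tau(D)$ be the mean time to a delivery when service is restarted every $D$ slots. We show that $\pi_R$ is optimal among all causal policies if its periods minimize $\tau$. This condition is also necessary whenever the service time can exceed $\lfloor 1/f\rfloor$, so it is exact for every unbounded distribution and every $f$. For geometric service $\tau$ is constant, and we recover the theorem of \cite{source}. For a service time bounded by $K$, we show that $\pi_R$ is optimal whenever $\lfloor 1/f\rfloor\geq 2(K-1)$, and that the factor $2$ cannot be lowered.

Our second result, Theorem~\ref{th:ratio}, applies to every distribution and every $f$, with no assumption on moments or hazard rates. Let $\rho^*=0.3713\ldots$ be the unique root in $(0,1)$ of
\begin{align}\label{eq:rho}
1-\rho=e^{-5\rho/4}.
\end{align}
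The best randomization between two equidistant policies has at most $1/\rho^*$ times the optimal age. The best single equidistant policy has at most $1/(1-\ln 2)$ times the optimal age. Both factors are the exact worst cases.

The function $\tau$ comes from Luby, Sinclair and Zuckerman \cite{lsz}, who showed that its infimum is the least mean running time of a restarted Las Vegas algorithm. Our lower bounds use the standard verification argument for average cost problems. As in \cite{li1,li2}, we describe a service attempt by its starting age and its cutoff. We do not solve the optimality equations, but construct explicit functions that satisfy them as inequalities. In particular, we do not give an exactly optimal policy in the cases where $\pi_R$ is suboptimal.

\section{System Model}
Time is divided into slots $t=1,2,\ldots$. We write $a(t)=1$ if a sample is taken at the start of slot $t$, and $a(t)=0$ otherwise. The service times of the packets are independent copies of a random variable $Y\in\{1,2,\ldots\}\cup\{\infty\}$. We assume only that $\Prob(Y<\infty)>0$.

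A packet sampled in slot $t$ with service time $b$ is delivered at the end of slot $t+b-1$, unless another sample is taken in one of the slots $t+1,\ldots,t+b-1$. In that case it is discarded. If it is delivered, the age of the monitor becomes $v(t+b)=b$. After a slot with no delivery, the age grows by one. The server is initially empty, and $v(1)$ is a fixed positive integer.

A causal policy chooses $a(t)$ from the past actions, the past deliveries and an independent random seed. For $0<f\leq 1$, the problem of \cite{source} with service time $Y$ is
\begin{align}
\Delta^*=\inf_{\pi}\ &\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[v(t)]\nonumber\\
\textrm{s.t. }&\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[a(t)]\leq f,\label{eq:problem}
\end{align}
where $\pi$ ranges over all causal policies. We denote the objective by $\Delta(\pi)$.

Let $p_b=\Prob(Y=b)$, $F(\theta)=\Prob(Y\leq\theta)$, $\bar F=1-F$ and $x^+=\max\{x,0\}$. For integers $\theta\geq1$, define
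\begin{align}
A(\theta)=\sum_{j=0}^{\theta-1}\bar F(j),\quad
\tau(\theta)=\frac{A(\theta)}{F(\theta)},\quad
\tau^*=\inf_{\theta}\tau(\theta),
\end{align}
with $A(0)=0$, and $\tau(\theta)=\infty$ if $F(\theta)=0$. Thus $A(\theta)=\E[\min\{Y,\theta\}]$ and $1\leq\tau^*<\infty$. If we sample every $\theta$ slots, the number $L$ of slots up to the first delivery satisfies $\E[L]=A(\theta)+\bar F(\theta)\E[L]$, so $\E[L]=\tau(\theta)$.

The equidistant policy $\pi_D$ samples in slots $1,1+D,1+2D,\ldots$, and we write $\Delta_D=\Delta(\pi_D)$. Let $m=\lfloor 1/f\rfloor$, and define $\beta\in(0,1]$ and $\phi$ by
\begin{align}
\frac{\beta}{m}+\frac{1-\beta}{m+1}=f,\qquad \phi=m-\frac{m(m+1)}{2}f.
\end{align}
The policy $\pi_R$ draws once, at $t=1$, and follows $\pi_m$ with probability $\beta$ and $\pi_{m+1}$ otherwise. We denote by $\mathcal D$ the set of periods that it uses with positive probability.

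\section{Optimal Policy}
We begin with the age under equidistant sampling. The formula is a slotted analogue of a special case of the preemptive G/G/1/1 formula in \cite{soysal}.

\begin{lemma}\label{lem:age}
For every $D\geq1$, $\Delta_D=\frac{D-1}{2}+\tau(D)$. In particular, $\Delta^*<\infty$ and, omitting the last term when $\beta=1$,
\begin{align}\label{eq:piR}
\Delta(\pi_R)=\phi+\beta\tau(m)+(1-\beta)\tau(m+1).
\end{align}
\end{lemma}

\begin{proof}
Let $y_k$ be the expected age in the $k$th sampling slot. Then $y_{k+1}=D+\bar F(D)y_k$, so $y_k\to D/F(D)$. For $0\leq j<D$, the expected age $j$ slots later is $j+\bar F(j)y_k$. Averaging over $j$ gives $\Delta_D$, which is finite for large $D$. Equation (\ref{eq:piR}) follows since $\phi=(m-\beta)/2$.
\end{proof}

All our lower bounds on $\Delta^*$ come from the next lemma, which reduces the problem to an inequality for a single packet.

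\begin{lemma}\label{lem:verify}
Let $u:\{1,2,\ldots\}\to\mathbb R$ be bounded above, let $\eta\in\mathbb R$ and $\lambda\geq0$, and put
\begin{align}
g(v)=v+u(v)-\eta,\qquad w(y,b)=\sum_{x=b}^{y+b-1}u(x).
\end{align}
Suppose that $g\geq0$ and that, for all integers $y,\theta\geq1$,
\begin{align}\label{eq:packet}
\sum_{b=1}^{\theta}p_b\,w(y,b)\leq\lambda+\sum_{j=0}^{\theta-1}\bar F(j)\,g(y+j).
\end{align}
Then $\Delta^*\geq\eta-\lambda f$.
\end{lemma}

\begin{proof}
Fix a feasible policy with finite average age, and a horizon $T$. Let $h(v)=\sum_{x=1}^{v-1}u(x)$ and
\begin{align*}
X(t)=v(t)+\lambda a(t)-\eta+h(v(t+1))-h(v(t)).
\end{align*}
In a slot with no delivery, $X(t)=\lambda a(t)+g(v(t))$. Suppose instead that slot $t$ delivers a packet that has service time $b$ and was sampled when the age was $y$. Then $v(t)=y+b-1$ and $v(t+1)=b$, so $X(t)=\lambda a(t)+g(v(t))-w(y,b)$.

Slots with no packet in service have $X(t)\geq0$. We group the other slots up to $T$ by packet. Condition on the seed and on the history up to a sample taken in slot $t\leq T$ at age $y$. The policy observes nothing but failures until this packet is delivered. Hence the slot $t+\theta'$ in which it would be preempted is determined, with $1\leq\theta'\leq\infty$. Let $\theta=\min\{\theta',T-t+1\}$. For $0\leq j<\theta$, the packet is in service in slot $t+j$ if and only if $Y>j$. It is delivered within the horizon if and only if $Y\leq\theta$. Its expected contribution to $\sum_{t\leq T}X(t)$ is therefore the right side of (\ref{eq:packet}) minus the left side, which is nonnegative. Thus
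\begin{align*}
\sum_{t=1}^T\E[v(t)+\lambda a(t)]\geq\eta T+h(v(1))-\E[h(v(T+1))].
\end{align*}

We have $h(v)\leq Cv$ for some constant $C\geq0$. The age grows by at most one per slot, so for $1\leq n\leq T$,
\begin{align*}
\E[v(T+1)]\leq n+\frac1n\sum_{t=1}^T\E[v(t)].
\end{align*}
Taking $n=\lceil\sqrt T\rceil$ gives $\E[v(T+1)]=O(\sqrt T)$. We now divide by $T$ and let $T\to\infty$ along a sequence that attains the $\liminf$ in (\ref{eq:problem}).
\end{proof}

Two choices of $u$ give two bounds of the same form as (\ref{eq:piR}).

\begin{lemma}\label{lem:lower}
Let $\ell=\E[\min\{Y,1+m/2\}]$. Then
\begin{align}
\Delta^*\geq\phi+\max\{\tau^*,\ell\}.
\end{align}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:verify} twice with $\lambda=m(m+1)/2$, so that $m-\lambda f=\phi$. Fix $y$ and $\theta$.

First, take $\eta=m+\tau^*$ and $u(v)=\tau^*+(m-v)^+$. Then $g(v)=(v-m)^+$. For $j\geq0$, let $z(j)=\sum_{x=j}^{y+j-1}(m-x)^+$. We have $z\geq0$, $z(0)\leq\lambda$, $w(y,b)=y\tau^*+z(b)$, and
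\begin{align*}
g(y+j)&=y-(m-j)+(m-y-j)^+\\
&\geq y+z(j+1)-z(j).
\end{align*}
Hence the right side of (\ref{eq:packet}) is at least
\begin{align*}
&\lambda+yA(\theta)+\E[z(\min\{Y,\theta\})]-z(0)\\
&\qquad\geq y\tau^*F(\theta)+\sum_{b=1}^\theta p_bz(b),
\end{align*}
which is the left side.

Second, take $\eta=m+\ell$ and $u(v)=\eta-v$, so that $g=0$. Let $P=(y-m)(y-m-1)/2$, which is nonnegative because $y$ is an integer. Then $w(y,b)=\lambda-P+y(\ell-b)$. Writing $F$ and $\bar F$ for their values at $\theta$, condition (\ref{eq:packet}) becomes
\begin{align}\label{eq:second}
y\sum_{b=1}^\theta p_b(\ell-b)\leq FP+\bar F\lambda.
\end{align}
The variable $Y'=\min\{Y,1+m/2\}$ has mean $\ell$ and lies in $[1,1+m/2]$. So the sum in (\ref{eq:second}) is at most
\begin{align*}
F\,\E[Y'\mathbf 1_{Y>\theta}]-\bar F\,\E[Y'\mathbf 1_{Y\leq\theta}]\leq F\bar F\,\frac m2.
\end{align*}
The right side of (\ref{eq:second}) equals
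\begin{align*}
F\bar F\big(\sqrt P+\sqrt\lambda\big)^2+\big(F\sqrt P-\bar F\sqrt\lambda\big)^2.
\end{align*}
It remains to check that $(\sqrt P+\sqrt\lambda)^2\geq ym/2$. If $y\leq m+1$, then $\lambda\geq ym/2$. If $y=m+1+j$ with $j\geq1$, then $\lambda+2\sqrt{P\lambda}\geq\lambda+jm\geq ym/2$.
\end{proof}

Next, we show how feedback improves on a period that does not minimize $\tau$. After many failures the age is large, and reaching the next delivery sooner is worth more than the extra samples it costs.

\begin{lemma}\label{lem:improve}
Suppose that $0<F(D)<1$ and $\tau(D)>\tau^*$. Then there is a policy $\pi'$ with $\Delta(\pi')<\Delta_D$ whose sampling rate converges to a limit of at most $1/D$.
\end{lemma}

\begin{proof}
Choose $\theta$ with $\tau(\theta)<\tau(D)$. Under $\pi_D$, start a new cycle $D$ slots after the sampling of each delivered packet. Every cycle starts with an empty server and age $D$. By the renewal reward theorem \cite{ross}, the sum of $v(t)-\Delta_D$ over a cycle has mean zero.

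Fix $n\geq1$. The policy $\pi'$ acts as $\pi_D$, except in cycles whose first $n$ packets all fail. This event has probability $\bar F(D)^n>0$. Call the next sampling slot of such a cycle the \emph{switch}. The age at the switch is $y=(n+1)D$. From there, $\pi'$ samples every $\theta$ slots until a delivery occurs, using $N$ samples, say. It then pauses until $N\max\{\theta,D\}$ slots have passed since the switch. Finally, it samples every $D$ slots until another packet is delivered, and starts a new cycle $D$ slots after sampling that packet.

The cycles of $\pi'$ are i.i.d., their lengths have finite second moment, and each has at least $D$ slots per sample. This gives the claim on the sampling rate.

Under either policy, let $L$ be the number of slots from the switch to the next delivery. The sum of $v(t)-\Delta_D$ from the switch to the end of the cycle is $yL$ plus an integrable term whose distribution does not depend on $n$. Hence, under $\pi'$, the sum over a whole cycle has mean
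\begin{align*}
\bar F(D)^n\big[(n+1)D\,(\tau(\theta)-\tau(D))+C\big],
\end{align*}
with $C$ independent of $n$. This is negative for large $n$, and the renewal reward theorem gives $\Delta(\pi')<\Delta_D$.
\end{proof}

We can now state our extension of \cite[Thm.~9]{source}.

\begin{theorem}\label{th:exact}
The following hold for problem (\ref{eq:problem}).
\begin{enumerate}
\item[(a)] If $\tau(D)=\tau^*$ for every $D\in\mathcal D$, then $\pi_R$ is optimal and $\Delta^*=\phi+\tau^*$. If $\Prob(Y>m)>0$, this condition is also necessary for $\pi_R$ to be optimal.
\item[(b)] If $Y\leq K$ almost surely for an integer $K$ with $m\geq2(K-1)$, then $\pi_R$ is optimal and $\Delta^*=\phi+\E[Y]$. This is false if $2$ is replaced by any smaller constant.
\item[(c)] The policy $\pi_R$ is optimal for every $f\in(0,1]$ if and only if $Y$ is geometric, i.e., $p_b=q(1-q)^{b-1}$ for some $q\in(0,1]$.
\item[(d)] If $\E[Y]<\infty$, then $\Delta(\pi_R)-\Delta^*\to0$ as $f\to0$.
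\end{enumerate}
\end{theorem}

\begin{proof}
We first note that if $Y$ has a finite largest value $K\geq2$, then
\begin{align}\label{eq:last}
\tau(K)=\frac{A(K-1)+p_K}{F(K-1)+p_K}<\tau(K-1),
\end{align}
because $A(K-1)\geq1>F(K-1)$.

(a) Sufficiency follows from (\ref{eq:piR}) and Lemma~\ref{lem:lower}. Now let $\pi_R$ be optimal. Its age is finite, so $F(D)>0$ for $D\in\mathcal D$. Every $D\in\mathcal D$ with $\bar F(D)>0$ has $\tau(D)=\tau^*$. Otherwise, replacing $\pi_D$ by the policy of Lemma~\ref{lem:improve} would keep the randomization feasible and lower its age. If $\bar F(m)>0$, this gives $\tau(m)=\tau^*$. By (\ref{eq:last}), the largest value of $Y$ is then not $m+1$. So $\bar F(m+1)>0$, and the condition holds on all of $\mathcal D$.

(b) Here $K\leq m$ and $K\leq1+m/2$. Thus $\tau(m)=\tau(m+1)=\E[Y]=\ell$, and (\ref{eq:piR}) meets the bound of Lemma~\ref{lem:lower}.

Given $0<\kappa<2$, choose $\gamma\in(\frac12,1)$ with $\kappa\gamma\leq1$, and $q\in(\frac1{2\gamma},1)$. Let $f=1/m$ and $K=\lceil\gamma m\rceil$, so that $m\geq\kappa(K-1)$. Let $p_1=q$ and $p_K=1-q$. As $m\to\infty$,
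\begin{align*}
\Delta(\pi_R)=\big(\tfrac12+(1-q)\gamma\big)m+O(1).
\end{align*}
Consider the policy that waits $\lceil m/q\rceil$ slots after each delivery and then samples in every slot until the next one. It uses $1/q$ samples per delivery on average, so it is feasible. Its age is $m/(2q)+O(1)$. Since $\frac1{2q}=\frac12+\frac{1-q}{2q}$ and $\frac1{2q}<\gamma$, it beats $\pi_R$ for large $m$.

(c) For geometric $Y$ we have $\tau\equiv1/q$, so (a) applies. Conversely, let $\pi_R$ be optimal for every $f$. Part (a) with $f=1/D$ gives $\tau(D)=\tau^*$ whenever $\bar F(D)>0$. By (\ref{eq:last}), either $Y\equiv1$ or $\bar F(D)>0$ for all $D$. In the second case $A(D)=\tau^*F(D)$ for all $D\geq0$. Taking differences gives $p_D=\bar F(D-1)/\tau^*$, so $Y$ is geometric.

(d) As $m\to\infty$, both $\tau(m)$ and $\ell$ tend to $\E[Y]$. The claim follows from (\ref{eq:piR}) and Lemma~\ref{lem:lower}.
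\end{proof}

\begin{remark}\label{rem:one}
For $f=1$, part (a) covers every distribution, the case $Y\equiv1$ being trivial. Sampling in every slot is optimal if and only if $F(\theta)\leq p_1A(\theta)$ for all $\theta$. This closes the gap between the sufficient condition \cite[Thm.~5]{when} and the necessary condition \cite[Thm.~10]{when}.
\end{remark}

\begin{remark}
Theorem~\ref{th:exact} leaves the optimality of $\pi_R$ undecided in one case only: $Y$ has a largest value $K$ with $K\leq m<2(K-1)$, and $\tau^*<\E[Y]$. The results of the next section have no such exception.
\end{remark}

\section{Near-Optimal Policy}
The periods of $\pi_R$ do not depend on $Y$, and its age is infinite if $F(m)=0$. We now let the periods depend on the distribution. Define
\begin{align}
\Ddet=\min_{D\geq1/f}\Delta_D,\qquad
\Dran=\inf_{\E[1/D]\leq f}\E[\Delta_D].
\end{align}
In the second expression, $D$ is a random period with finitely many values, drawn once at $t=1$. The first minimum exists because $\Delta_D\to\infty$. The next lemma, a standard Lagrangian argument, shows that the second is attained with two periods.

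\begin{lemma}\label{lem:mix}
The value $\Dran$ is attained by a random period with at most two values. Moreover, there are $M\geq1$ and $\nu\geq0$ such that $\Dran=M(1-\nu f)$ and $\Delta_D\geq M(1-\nu/D)$ for all $D\geq1$.
\end{lemma}

\begin{proof}
For $\mu\geq0$, let $M(\mu)=\min_D\{\Delta_D+\mu/D\}\geq1$. Every feasible random period has $\E[\Delta_D]\geq M(\mu)-\mu f$. Since $\Delta_D\to\infty$, on bounded intervals $M(\mu)$ is a minimum of finitely many affine functions. Also $M(\mu)-\mu f\to-\infty$, because $\Delta_D<\infty$ for some $D>1/f$. So $M(\mu)-\mu f$ has a maximizer $\mu\geq0$.

The right derivative at $\mu$ shows that some period $D_1$ attaining $M(\mu)$ has $1/D_1\leq f$. If $\mu=0$, we use $D_1$ alone. If $\mu>0$, the left derivative gives a period $D_2$ attaining $M(\mu)$ with $1/D_2\geq f$, and we randomize between the two so that $\E[1/D]=f$. In both cases the age is $M(\mu)-\mu f$. Take $M=M(\mu)$ and $\nu=\mu/M$.
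\end{proof}

The main step is the following lemma. It shows that if equidistant policies have a large age, then no cutoff can deliver fresh packets often, relative to the time and the one sample that an attempt consumes.

\begin{lemma}\label{lem:key}
Let $M\geq1$, $\nu\geq0$, and let $d\geq2\nu$ be a positive integer. Suppose that $\Delta_D\geq M(1-\nu/D)$ for all $D\geq d$. If $\delta\geq\max\{\frac{d^2}{d-\nu}-1,\,2\nu\}$, then for all $\theta\geq1$,
\begin{align}\label{eq:key}
\sum_{b=1}^{\theta}p_b(M+1-b)^+\leq A(\theta)+\delta.
\end{align}
\end{lemma}

\begin{proof}
For $j\geq0$, let $S(j)=\sum_{b=1}^jp_b(M+1-b)^+-A(j)$. For $j\geq M$ we have $S(j)-S(j-1)\leq p_j-\bar F(j-1)\leq0$. Hence $S$ has a smallest maximizer $\theta$, and $\theta<M$. It suffices to show that $S(\theta)\leq\delta$. This is clear if $\theta=0$. Otherwise $S(\theta)>S(0)=0$, so $F(\theta)>0$.

\textit{Case $1\leq\theta\leq d$:} Let $\alpha=1-\nu/d\in[\frac12,1]$. We have $F(d)\geq F(\theta)$ and $A(d)\leq A(\theta)+(d-\theta)\bar F(\theta)$. So the hypothesis $\Delta_d\geq\alpha M$ and Lemma~\ref{lem:age} give
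\begin{align*}
\alpha MF(\theta)&\leq A(\theta)+(d-\theta)\bar F(\theta)+\tfrac{d-1}{2}F(\theta)\\
&\leq A(\theta)+\max\{d-\theta,\tfrac{d-1}2\}.
\end{align*}
Since $S(\theta)\leq MF(\theta)-A(\theta)$ and $(1-\alpha)(A(\theta)-1)\leq\frac{\theta-1}2$,
\begin{align*}
\alpha(S(\theta)+1)\leq1+\tfrac{\theta-1}{2}+\max\{d-\theta,\tfrac{d-1}2\}\leq d.
\end{align*}
Thus $S(\theta)\leq d/\alpha-1\leq\delta$.

\textit{Case $d<\theta<M$:} We compare $F$ with a linear function. Let $r(j)=F(j)-j/M$ and $R(j)=\sum_{i=0}^{j-1}r(i)$. For $0\leq j\leq\theta$, the definition of $A$ and summation by parts give
\begin{align}
A(j)&=j-\frac{j(j-1)}{2M}-R(j),\label{eq:Aj}\\
S(j)&=(M+1-j)F(j)+2\sum_{i=0}^{j-1}F(i)-j\nonumber\\
&=(M+1-j)\,r(j)+2R(j).\label{eq:Sj}
\end{align}

We claim that $r(\theta)\geq0$. If not, let $j$ be the largest index below $\theta$ with $r(j)\geq0$, which exists since $r(0)=0$. As $M+1-j\geq2$, (\ref{eq:Sj}) gives
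\begin{align*}
S(\theta)\leq2R(\theta)\leq2R(j)+2r(j)\leq S(j).
\end{align*}
This contradicts the choice of $\theta$.

Let $\sigma=M(1-\nu/\theta)-\frac{\theta-1}2$. The hypothesis at $D=\theta$ says that $\sigma F(\theta)\leq A(\theta)$. By (\ref{eq:Aj}), this is the same as $\sigma r(\theta)+R(\theta)\leq\nu$. Since $\nu/\theta\leq\frac12$, we have $2\sigma\geq M+1-\theta$. Therefore (\ref{eq:Sj}) gives
\begin{align*}
S(\theta)\leq2\big(\sigma r(\theta)+R(\theta)\big)\leq2\nu\leq\delta,
\end{align*}
as required.
\end{proof}

Next, we turn (\ref{eq:key}) into a bound for all causal policies. For $0<\rho<1$ and $c\geq0$, let
\begin{align}
\Psi(\rho,c)=\rho(1+c)+c\ln(1-\rho).
\end{align}
This function is concave in $\rho$. For $c>0$ it is largest at $\rho=1/(1+c)$, where it equals $1-c\ln(1+1/c)$. Also, by (\ref{eq:rho}),
\begin{align}\label{eq:tangent}
\Psi(\rho^*,c)=\rho^*(1-c/4).
\end{align}

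\begin{lemma}\label{lem:potential}
Suppose that (\ref{eq:key}) holds for all $\theta\geq1$, with $M\geq1$ and $\delta\geq0$. If $0<\rho\leq\min\{\frac12,\frac1{1+f\delta}\}$, then $\Delta^*\geq M\,\Psi(\rho,f\delta)$.
\end{lemma}

\begin{proof}
Let $H=-\ln(1-\rho)$ and $\chi(x)=(1-(1-\rho)e^x)^+$ for $x\geq0$. The function $\chi$ decreases from $\rho$ at $0$ to zero at $H$, and
\begin{align}\label{eq:int}
\int_0^x\chi(s)\,ds=\min\{x,H\}-\rho+\chi(x)\leq H-\rho.
\end{align}
Moreover, for $x,s\geq0$,
\begin{align}\label{eq:shift}
\chi(x+s)\leq\chi(x)(1-s)^+.
\end{align}
To see this, let $z=(1-\rho)e^x\geq\frac12$. Then $1-ze^s\leq1-z-zs\leq(1-z)(1-s)$. If the first expression is positive, then $1-z>0$, and hence $1-s>0$. Otherwise the left side of (\ref{eq:shift}) is zero.

We apply Lemma~\ref{lem:verify} with
\begin{align*}
u(v)=M\chi\big(\tfrac{v-1}{M}\big),\quad \eta=\rho M+1-\rho,\quad\lambda=\delta\bar B,
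\end{align*}
where $\bar B=\rho+M(H-\rho)$. Let $B(v)=\sum_{i=0}^{v-1}\chi(i/M)$, which is nonnegative and nondecreasing. Since $\chi$ is nonincreasing,
\begin{align*}
B(v)\leq\rho+M\int_0^{(v-1)/M}\chi(s)\,ds.
\end{align*}
By (\ref{eq:int}), it follows that $B(v)\leq\bar B$ and
\begin{align*}
B(v)\leq\rho+(v-1)-\rho M+u(v)=g(v).
\end{align*}
In particular $g\geq0$, and $g(y+j)\geq B(y)$ for $j\geq0$. By (\ref{eq:shift}),
\begin{align*}
w(y,b)=M\sum_{i=0}^{y-1}\chi\big(\tfrac{i+b-1}{M}\big)\leq B(y)(M+1-b)^+.
\end{align*}
So (\ref{eq:key}) bounds the left side of (\ref{eq:packet}) by $B(y)\delta+B(y)A(\theta)$, which is at most the right side. We conclude that
\begin{align*}
\Delta^*\geq\eta-\lambda f=M\Psi(\rho,f\delta)+\big(1-\rho(1+f\delta)\big),
\end{align*}
and the last term is nonnegative.
\end{proof}

The next lemma gives the distributions that match this bound. They allow two kinds of attempts. Long attempts consume time but almost no samples, and short attempts consume samples but almost no time. A policy with feedback can exploit both kinds between two deliveries.

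\begin{lemma}\label{lem:example}
Fix $c>0$. For large integers $n$, let $f=1/n$, and let $Y$ equal $1$ with probability $c/n^2$, $n^2$ with probability $1/n$, and $n^4$ otherwise. As $n\to\infty$, uniformly in $D$,
\begin{align}
\Delta_D&\geq(1-o(1))\,n^3\min\{1,D/(cn)\},\label{eq:exD}\\
\Delta^*&\leq\big(1-c\ln(1+1/c)+o(1)\big)\,n^3.\label{eq:exopt}
\end{align}
\end{lemma}

\begin{proof}
Let $\epsilon=1/n+c/n^2$. For $D<n^2$ we have $\tau(D)\geq(1-\epsilon)Dn^2/c$. For $n^2\leq D<n^4$ we have $\tau(D)\geq(1-\epsilon)n^2/\epsilon$. For $D\geq n^4$ we have $\frac{D-1}2\geq n^3$. This proves (\ref{eq:exD}).

Fix $H>\ln(1+1/c)$ and let $k=\lfloor Hn\rfloor$. Consider a policy that works in cycles, each ending with a delivery. From the first slot of a cycle, it makes up to $k$ attempts with cutoff $n^2$. If all of them fail, it samples in every slot until a delivery occurs. The cycle lengths are i.i.d.\ copies of a variable $L$.

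Each attempt of the first phase succeeds with probability $\epsilon$, so $\Prob(L>xn^3)\to e^{-x}$ for $0<x<H$. The first phase lasts at most $Hn^3$ slots. The second phase, when reached, has geometric length with mean $n^2/c$. Hence
\begin{align*}
\frac{\E[L]}{n^3}\to1-e^{-H},\qquad\frac{\E[L^2]}{2n^6}\to1-(1+H)e^{-H}.
\end{align*}
The mean number of samples in a cycle is at most
\begin{align*}
k+(1-\epsilon)^kn^2/c=\big(e^{-H}/c+o(1)\big)n^2.
\end{align*}
The sampling rate is thus at most $(1+o(1))/(c(e^H-1)n)$, which is below $f$ for large $n$.

Every cycle after the first starts at an age of at most $n^2$, so its ages sum to at most $n^2L+L^2/2$. The renewal reward theorem gives
\begin{align*}
\Delta^*\leq n^2+\frac{\E[L^2]}{2\E[L]}=\Big(1-\frac{H}{e^H-1}+o(1)\Big)n^3.
\end{align*}
Letting $H$ decrease to $\ln(1+1/c)$ proves (\ref{eq:exopt}).
\end{proof}

\begin{theorem}\label{th:ratio}
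For every service time distribution with $\Prob(Y<\infty)>0$ and every $f\in(0,1]$,
\begin{align}
\Dran\leq\frac{\Delta^*}{\rho^*},\qquad\Ddet\leq\frac{\Delta^*}{1-\ln2},
\end{align}
where $\rho^*$ is given by (\ref{eq:rho}). The value $\Dran$ is attained with at most two periods. Neither constant can be reduced, even if $Y$ is restricted to take three finite values.
\end{theorem}

\begin{proof}
For the bound on $\Ddet$, apply Lemma~\ref{lem:key} with $M=\Ddet$, $\nu=0$, $d=\lceil1/f\rceil$ and $\delta=1/f\geq d-1$. Lemma~\ref{lem:potential} with $\rho=\frac12$ then gives
\begin{align*}
\Delta^*\geq M\,\Psi(\tfrac12,1)=(1-\ln2)\,\Ddet.
\end{align*}

For the bound on $\Dran$, take $M$ and $\nu$ from Lemma~\ref{lem:mix}, and let $d=\lfloor2\nu\rfloor+1$ and $\delta=4\nu$. With $x=d-2\nu\in(0,1]$,
\begin{align*}
(4\nu+1)(d-\nu)-d^2=x(1-x)+\nu\geq0,
\end{align*}
so Lemma~\ref{lem:key} applies. Put $c=f\delta$, so that $\Dran=M(1-c/4)$. The value $\rho=\min\{\frac12,\frac1{1+c}\}$ maximizes $\Psi(\cdot,c)$ on $(0,\frac12]$, and this interval contains $\rho^*$. By Lemma~\ref{lem:potential} and (\ref{eq:tangent}),
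\begin{align*}
\Delta^*\geq M\,\Psi(\rho,c)\geq M\,\Psi(\rho^*,c)=\rho^*\Dran.
\end{align*}

For sharpness, we use Lemma~\ref{lem:example}. With $c=1$, it gives $\Ddet\geq(1-o(1))n^3$ and $\Delta^*\leq(1-\ln2+o(1))n^3$.

Now take $c=1/\rho^*-1$, which is less than $4$. Since $\min\{1,x\}\geq1-\frac1{4x}$ for $x>0$, (\ref{eq:exD}) and the constraint $\E[1/D]\leq1/n$ give
\begin{align*}
\Dran\geq(1-o(1))(1-c/4)\,n^3.
\end{align*}
For this $c$, we have $1-c\ln(1+1/c)=\Psi(\rho^*,c)=\rho^*(1-c/4)$. By (\ref{eq:exopt}), the ratio $\Dran/\Delta^*$ tends to $1/\rho^*$.
\end{proof}

\begin{remark}
Wait-and-sample policies that never preempt have no such guarantee. Their average age is infinite when $\E[Y^2]=\infty$ (see, e.g., \cite{li2}), whereas $\Delta^*$ is always finite.
\end{remark}

\section{Numerical Results}
We evaluate the formulas above on small examples. Table~\ref{tab} takes $f=1$ and four distributions for which \cite{when} reports the optimal age, computed there by relative value iteration on a truncated state space. Sampling in every slot has age $\tau(1)$. By Remark~\ref{rem:one}, it is optimal in the first row and in no other. The reported values agree, including the second row, where the gap is only about $0.2\%$. The best equidistant policy is within $7\%$ of the reported optimum in all four rows, far from the worst case of Theorem~\ref{th:ratio}.

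\begin{table}[t]
\centering
\caption{Equidistant sampling and the optimum for $f=1$.}
\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\hline
$(p_1,p_2,\ldots)$ & $\tau(1)$ & $\tau^*$ & $\Ddet$ & $\Delta^*$ \cite{when}\\
\hline
$(.7,.1,.2)$ & 1.4286 & 1.4286 & 1.4286 & 1.4286\\
$(.4,.2,.2,.2)$ & 2.5 & 2.2 & 2.5 & 2.4952\\
$(.3,.25,.1,.3,.05)$ & 3.3333 & 2.55 & 3.3333 & 3.2170\\
$(.05,.5,.1,.3,.05)$ & 20 & 2.8 & 4.0455 & 3.8049\\
\hline
\end{tabular}
\end{table}

For an example with a rate constraint, let the conditional probability of completing service be $0$ in the first slot, $1/2$ in the second, $1/4$ in the third, and $1/10$ in every later slot. Then $\tau(2)=\tau(3)=4$, and $\tau(D)>4$ for all other $D$. By Theorem~\ref{th:exact}(a), $\pi_R$ is optimal exactly when $1/3\leq f\leq1/2$, and on this interval $\Delta^*=6-3f$.

\end{document}
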